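# Crowdsourced Labeling with Specialized Workers: The Gap to the Oracle under a Per-Task Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study crowdsourced labeling in the $d$-type specialization model, where a worker is correct with probability $p$ on tasks of the worker's own type and with probability $q$ on other tasks. Kim and Chung compare their algorithm with an oracle that knows all types and hears equally many workers of each type. We determine how closely this oracle can be approached when the types are unknown, the parameters $1/2\le q<p<1$ are fixed and known, and every task has the same hard cap on its queries. Let the target error tend to zero, with enough tasks and workers, and then let $d$ grow. The least cap over all adaptive algorithms is then $1+\Theta(d^{-2})$ times that of the oracle. For $q>1/2$ the gap in error exponent has order $d^{-2}$, and we find its constant. For $q=1/2$ it has order $d^{-3}$, and we find its constant within a factor of two. In the same limit, choosing all workers of a task at once costs a factor $1+\Omega(1/d)$ for $q>1/2$, and a factor above two for $q=1/2$.

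## I. Introduction

In crowdsourced labeling, a requester infers binary labels from the noisy answers of paid workers. The Dawid–Skene model [1] gives each worker the same reliability on every task. To describe workers with different expertise, Shah and Lee [2] introduced the $d$-type specialization model, in which workers guess at random outside their own type. Kim and Chung [3] allowed these unmatched answers to have any accuracy $q\in[1/2,p)$.

The algorithms of [2], [3] cluster the workers, send each task to equally many workers from every cluster, and vote after estimating which cluster matches the task. Kim, Lee and Chung [4] showed that this approach is optimal in order when the target error is small enough. Their converse concerns fixed assignments, and their bounds leave the optimal constant open. In particular, they do not say whether the oracle benchmark of [3] can be reached without knowing the types.

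Once the workers are clustered, labeling a task is a fixed-sample controlled sensing problem with two composite hypotheses. Nitinawarat, Atia and Veeravalli [5] showed that adaptive control can improve the error exponent of a multihypothesis test. Their converse treats one pair of hypotheses at a time, and in our model with $q=1/2$ it is loose by a factor of order $d$. Imbens, Qin and Wager [6] showed that elimination beats uniform allocation in best-arm identification. Komiyama, Tsuchiya and Honda [7] and Vijayan [8] described optimal fixed-budget exponents through games on empirical distributions. These descriptions are implicit, and we borrow their viewpoint.

In this work we construct nearly optimal strategies for both players of the game that arises from the specialization model. They show that, under a per-task cap and for large $d$, the relative gap to the oracle has order exactly $d^{-2}$.

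## II. Problem Formulation

There are $m$ tasks and $n$ workers. Task $i$ has a label $a_i\in\{\pm1\}$ and a type $t_i\in[d]$, and worker $j$ has a type $w_j\in[d]$. All of these are independent, uniform and hidden. Given them, the answers $m_{ij}\in\{\pm1\}$ are independent, and
$$\mathbb P(m_{ij}=a_i)=\begin{cases}p,&t_i=w_j,\\ q,&t_i\ne w_j.\end{cases}$$
The parameters $d\ge2$ and $1/2\le q<p<1$ are known.

An algorithm has *cap* $L$ if it requests at most $L$ answers for each task. It may choose each query using all earlier answers to all tasks. Let $P^*(L)$ be the infimum of $\frac1m\sum_i\mathbb P(\hat a_i\ne a_i)$ over $m$, $n$ and algorithms with cap $L$.

We write $E^*$ for any limit point of $-\frac1L\ln P^*(L)$ as $L\to\infty$. All our bounds hold for every limit point. Bounds $E_1\le E^*\le E_2$ therefore place the least cap for error $\alpha_c\to0$ between $(1/E_2-o(1))\ln\frac1{\alpha_c}$ and $(1/E_1+o(1))\ln\frac1{\alpha_c}$. A budget imposed only on average permits sequential stopping [9], and our lower bounds do not apply to it.

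Put $\psi(x)=\ln\cosh x$ and
$$u=\tfrac12\ln\tfrac p{1-p},\qquad v=\tfrac12\ln\tfrac q{1-q},\qquad \delta=u-v,\qquad \kappa=\psi(u)-\psi(v),$$
$$f(w)=\kappa w-\psi(\delta w),\qquad \beta=f(1/2).$$
The function $f$ is concave, and $\beta>0$ because $\kappa\ge\psi(\delta)>2\psi(\delta/2)$.

For $|\mu|\le1$, let $I(\mu)=\sup_x\{x\mu-\psi(x)\}$. This is the divergence of a $\pm1$ variable with mean $\mu$ from a fair coin. We use
$$\psi(x)\le x^2/2,\qquad \mu^2/2\le I(\mu)\le\mu^2/2+\mu^4.$$
Constants in $O(\cdot)$ depend only on $(p,q)$. Terms $O_d(\cdot)$ and $o(L)$ may also depend on $d$. We always take $L$ large after fixing $d$.

## III. Performance Baselines

### A. Oracle Weighted Majority Voting

The oracle knows all types and receives $L/d$ answers from each worker type. Its best rule is weighted majority voting with log-odds weights. By Chernoff's theorem, its error exponent is
$$E_{\sf or}=\frac{\psi(u)+(d-1)\psi(v)}d=\psi(v)+\frac\kappa d .$$
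The quantity $L_{\sf oracle}$ in [3] is the Hoeffding version of this benchmark. It replaces $\psi(u)$ and $\psi(v)$ by their lower bounds $(2p-1)^2/2$ and $(2q-1)^2/2$.

### B. Choosing All Workers of a Task at Once

The algorithms of [2], [3] choose the workers of a task before seeing any answer to it. No decision rule can bring such an assignment closer to the oracle than the following bound allows.

**Proposition 1.** *Let $d\ge3$. If a task gets at most $L$ workers, all chosen before any answer to it is seen, then its error probability is at least*
$$\exp\Big(-\Big(\psi(v)+\frac{2\beta}{d-1}\Big)L-o(L)\Big).$$

**Proof.** Reveal the worker types, the algorithm's randomness, and all potential answers to the other tasks. These are independent of the task's type and label, and they fix the number $T_z$ of its workers of each type $z$. We may assume $\sum_zT_z=L$. The two smallest counts, say $T_1$ and $T_2$, are at most $L/(d-1)$.

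The error is at least $1/d$ times the Bayes error between the type–label pairs $(1,+)$ and $(2,-)$. For product laws $P,P'$ of $L$ observations with bounded log-likelihood ratios, the Bayes error is at least $\exp(-\max_{0\le\lambda\le1}\Gamma(\lambda)-O(\sqrt L))$, where $\Gamma(\lambda)=-\ln\sum P^\lambda P'^{1-\lambda}$ [10, Thm. 5]. Here
$$\Gamma(\lambda)=T_1c_\lambda(u,v)+T_2c_\lambda(v,u)+(L-T_1-T_2)c_\lambda(v,v),$$
$$c_\lambda(\eta,\eta')=\lambda\psi(\eta)+(1-\lambda)\psi(\eta')-\psi(\lambda\eta-(1-\lambda)\eta').$$
Differentiation shows that $c_\lambda$ is nondecreasing in $\eta,\eta'\ge0$. So we may raise $T_1$ and $T_2$ to $L/(d-1)$. The resulting function is concave and symmetric about $\lambda=1/2$, where it equals $\psi(v)L+2\beta L/(d-1)$. ∎

**Remark 1 (Contributions).** Since $\kappa-2\beta=2\psi(\delta/2)$, these assignments miss $E_{\sf or}$ by $\Omega(1/d)$. For $q=1/2$ they need at least $(1-1/d)\kappa/(2\beta)$ times the oracle's queries. In that case
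$$2\beta=\ln\frac{2\cosh u}{1+\cosh u}<\min\{\kappa/2,\ \ln2\},$$
so the factor exceeds two for large $d$ and is unbounded as $p\to1$. Theorems 5 and 6 below show that the optimum is
$$E^*=\big(1-\Theta(d^{-2})\big)E_{\sf or}$$
as $d\to\infty$, for every fixed $1/2\le q<p<1$.

## IV. Main Results

### A. Reduction to a Game

Consider a deterministic game of $L$ steps. At each step the requester picks a cluster $k\in[d]$, and an opponent replies with a mean $\mu\in[-1,1]$.

Let $T_z$ be the number of steps on cluster $z$ so far, and let $S_z$ be the sum of their means. Put $N=\sum_zT_z$ and $S=\sum_zS_z$, and let $C$ be the sum of $I(\mu)$ over all steps. Define the *scores* of the type–label pairs and the *payoff* by
$$x_{z,a}=C+\psi(v)N+\kappa T_z-a(vS+\delta S_z),\qquad V=\max_a\min_zx_{z,a}.\tag{1}$$

A step on $k$ adds $I(\mu)-a\eta\mu+\psi(\eta)$ to $x_{z,a}$, where $\eta=u$ if $k=z$ and $\eta=v$ otherwise. This is the divergence of an answer with mean $\mu$ from the answer law under $(z,a)$. By Pinsker's inequality it is at least $(\mu-a\tanh\eta)^2/2$. In particular, scores never decrease.

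A *block* consists of $b=\lceil\sqrt L\rceil$ consecutive steps with the same $k$ and $\mu$.

**Lemma 2.**

*(a) If the opponent can ensure $V\le EL+o(L)$ after $L$ steps, then $E^*\le E$.*

*(b) If the requester can ensure $V\ge EL-o(L)$ within $L$ steps when play is in blocks, then $E^*\ge E$. This exponent is achieved with $n=O_d(L)$ workers whenever $m\ge cL^3$, for a constant $c=c(p,q,d)$.*

**Proof.** (a) Fix a task and reveal the same information as in Proposition 1. The algorithm becomes a deterministic rule for choosing worker types from earlier answers to this task. We may assume it takes exactly $L$ answers.

Let $P_0$ be the uniform law on answer sequences, and let $\ell_{z,a}$ be the log-likelihood ratio of $(z,a)$ to $P_0$. The error is at least
$$\frac1{2d}\,\mathbb E_0\min_a\sum_ze^{\ell_{z,a}}\ \ge\ \frac1{2d}\,\mathbb E_0e^F,\qquad F=\min_a\max_z\ell_{z,a}.$$
Let $Q$ draw each answer with the mean that the opponent plays against the clusters chosen so far. Then $D(Q\|P_0)=\mathbb E_QC$, and Jensen's inequality gives $\ln\mathbb E_0e^F\ge\mathbb E_Q(F-C)$.

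Under $Q$, each $\ell_{z,a}-(C-x_{z,a})$ is a martingale whose increments have variance at most $u^2$. Hence $\mathbb E_Q(F-C)\ge-\mathbb E_QV-2du\sqrt L$, which proves (a).

(b) First suppose the partition of workers by type is known. Play a block on $k$ by asking $b$ new workers of that cluster, and let $\mu$ be their average answer. Output the label of a pair with the smallest final score.

If the truth is $(z,a)$ and the output is wrong, then $x_{z,a}\ge V$. Under $(z,a)$, the binomial Chernoff bound shows that each sequence of block averages has probability at most $e^{-x_{z,a}}$. There are at most $(b+1)^{L/b}=e^{o(L)}$ such sequences. So the error is at most $e^{-EL+o(L)}$.

To learn the partition we use the agreement test of [2], [3], spread over many tasks to respect the cap. Take $n=r=\lceil c_1L\rceil$. Give each pair of workers its own $r$ tasks, using each task for at most one pair. This is possible when $m\ge r\binom n2$.

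The agreement probabilities for equal and unequal worker types differ by $2(p-q)^2/d$. Threshold each empirical agreement at their midpoint. By the Hoeffding and Chernoff bounds, for large $c_1$, the partition is correct and every cluster has at least $L+2$ workers, except with probability
$$\binom n2e^{-2r(p-q)^4/d^2}+de^{-n/(8d)}\le e^{-EL}.$$
Now label each task as above, avoiding the two workers who may already have answered it. Outside the exceptional event, this agrees with the procedure that is given the true partition. The cap is $L+2$, which does not affect the exponent. ∎

For a probability vector $\omega$ on the pairs $(z,a)$, the least possible increase of $\langle\omega,x\rangle$ in one step on $k$ is
$$H_k(\omega)=\psi(v)+\kappa(\omega_{k,+}+\omega_{k,-})-\psi\Big(v\sum_{z,a}a\,\omega_{z,a}+\delta(\omega_{k,+}-\omega_{k,-})\Big).\tag{2}$$
This follows from (1) and convex duality. The next lemma is a standard potential argument in the manner of Blackwell approachability [11], which [8] also applies to active testing.

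**Lemma 3.** *Let $\Omega$ be a compact convex set of probability vectors and $g$ a convex Lipschitz function on $\Omega$, both independent of $L$. Consider any $t\le L$ steps, played in blocks, that take the scores from $x^0$ to $x^1$. Before each block, with scores $x$ and $\tau$ of these steps left, let $\omega^*$ minimize*
$$\Phi(\omega)=\langle\omega,x\rangle+\tau g(\omega)+L^{3/4}\|\omega\|_2^2$$
*over $\Omega$. If every block uses a cluster $k$ with $H_k(\omega^*)\ge g(\omega^*)$, then*
$$\min_\Omega\langle\omega,x^1\rangle\ge\min_\Omega\{\langle\omega,x^0\rangle+tg(\omega)\}-O_d(L^{3/4}).$$

**Proof.** Strong convexity gives $\Phi(\omega)\ge\Phi(\omega^*)+L^{3/4}\|\omega-\omega^*\|_2^2$. One block adds to $\Phi$ a function that is $O_d(b)$-Lipschitz and nonnegative at $\omega^*$. So $\min\Phi$ falls by at most $O_d(b^2L^{-3/4})$. Sum over at most $L/b$ blocks, and remove the quadratic term, which is at most $L^{3/4}$. ∎

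### B. First Algorithm: Giving Both Labels Equal Weight

Both of our algorithms cluster the workers and output labels as in Lemma 2(b). We specify only their choice of clusters.

**Algorithm A.** Let $\Omega$ be the set of probability vectors that give each label total weight $1/2$. Before each block, minimize $\langle\omega,x\rangle+L^{3/4}\|\omega\|_2^2$ over $\Omega$. Query a cluster $k$ that maximizes $\omega_{k,+}+\omega_{k,-}$.

**Theorem 4.** *For all $d\ge2$ and $1/2\le q<p<1$,*
$$\psi(v)+\min\{f(1/d),\beta\}\ \le\ E^*\ \le\ E_{\sf or}.$$
*Algorithm A achieves the lower bound, which equals $E_{\sf or}-\psi(\delta/d)$ when $d\ge\kappa/\beta$.*

**Proof.** An opponent who always plays $\mu=0$ obtains $V=\psi(v)L+\kappa\min_zT_z\le E_{\sf or}L$. Lemma 2(a) gives the upper bound.

For the cluster chosen by Algorithm A, put $w=\min\{\omega_{k,+}+\omega_{k,-},1/2\}$. Then $w\in[1/d,1/2]$ and $|\omega_{k,+}-\omega_{k,-}|\le w$. By (2) and the concavity of $f$,
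$$H_k(\omega)\ge\psi(v)+f(w)\ge\psi(v)+\min\{f(1/d),\beta\}.$$
Apply Lemma 3 with $g$ equal to this constant. Since $\min_\Omega\langle\omega,x\rangle=\frac12\sum_a\min_zx_{z,a}\le V$, Lemma 2(b) gives the lower bound. The last assertion follows from $f(1/d)\le\kappa/d$. ∎

When unmatched answers are informative, the loss $\psi(\delta/d)$ is asymptotically unavoidable.

**Theorem 5.** *Fix $1/2<q<p<1$. As $d\to\infty$,*
$$E_{\sf or}-E^*=\big(1+O(d^{-1/2})\big)\frac{\delta^2}{2d^2}.$$

**Remark 2.** The opponent makes half of the clusters lean slightly toward each label, and then balances the two labels near the end. Balancing is cheap because $v>0$, so every answer affects all pairs with a given label.

**Proof.** Theorem 4 bounds the gap by $\delta^2/(2d^2)$ for large $d$. It remains to construct an opponent.

Set $\sigma_z=1$ on $\lfloor d/2\rfloor$ clusters and $\sigma_z=-\lfloor d/2\rfloor/\lceil d/2\rceil$ on the rest. Then $\sum_z\sigma_z=0$ and $1-4/d\le\sigma_z^2\le1$. Define
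$$W=\sum_z\sigma_zT_z,\qquad U=\frac{\kappa W}d,\qquad Y=\frac\delta d\sum_z\sigma_zS_z,\qquad v'=v+\frac\delta d .$$
Average (1) over $z$ with the weights $(1+\sigma_z)/d$, and again with $(1-\sigma_z)/d$. At the end of the game this gives
$$\min_zx_{z,a}\le C+E_{\sf or}L-av'S-|U-aY|.\tag{3}$$

Let $\varepsilon=d^{-1/2}$. The opponent plays $\mu=\sigma_k\delta/d$ on cluster $k$ until the number $R$ of remaining steps first satisfies $R\le\varepsilon(|W|+L/d)$. Mark values at this time with the subscript 1, and put
$$M=|W_1|+L/d,\qquad Z=\max\{|U_1|,Y_1\}.$$
Then $\varepsilon M-2\le R\le\varepsilon M\le2\varepsilon L$. Since $Y_1=\delta^2d^{-2}\sum_z\sigma_z^2T_z$ at this time,
$$(1-O(\varepsilon))\,\delta^2L/d^2\le Y_1\le\delta^2L/d^2,\qquad M/d=O(Z).$$

In the remaining steps the opponent plays the constant mean $\mu'$ that makes the final $S$ satisfy
$$v'S=\tfrac12\big(|U_1+Y_1|-|U_1-Y_1|\big).\tag{4}$$
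The current value of $S$ is $\delta W_1/d$, and the target is at most $Y_1/v$ in absolute value. Both are $O(M/d)$. Hence $|\mu'|=O(M/(dR))=O(\varepsilon)$, which is a legal mean for large $d$.

These steps add $O(R\varepsilon^2)=O(\varepsilon Z)$ to $C$. They change $U$ and $Y$ by $O(R/d)=O(\varepsilon Z)$. By (4), $av'S+|U_1-aY_1|=Z$ for both labels $a$. Therefore (3) yields
$$V\le E_{\sf or}L+L\,I(\delta/d)-(1-O(\varepsilon))Z\le E_{\sf or}L-(1-O(\varepsilon))\frac{\delta^2L}{2d^2}.$$
Lemma 2(a) completes the proof. ∎

### C. Second Algorithm: When Unmatched Workers Guess at Random

Now let $q=1/2$. Then $v=0$, $\delta=u$, $E_{\sf or}=\kappa/d$, and
$$x_{z,a}=C+\kappa T_z-auS_z .$$
Let $D=I(\tanh u)=u\tanh u-\kappa$. Strict concavity of $\tanh$ on $[0,\infty)$ gives $2\kappa>u\tanh u$, so $\kappa>D$. Write
$$\rho=\kappa/D=J+\varphi,\qquad J\ge1\text{ an integer},\quad0<\varphi\le1.$$
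Put $\Lambda=\sqrt{J+\varphi^2}$ and $\xi=d^{-1/3}$. Let $K\ge\sqrt2\Lambda+1$ be a large constant that depends only on $p$.

The next algorithm decides late which label to rule out. It keeps a reserve of queries in case one pair with that label survives.

**Algorithm B (for $q=1/2$ and large $d$).** Query counts are rounded to blocks, and the algorithm stops if its budget runs out.

- *Stage 1 (Leveling).* For $G=b,2b,\dots$, query each cluster $z$ until $\kappa T_z+u|S_z|\ge G$. Stop after the first level with
$$\kappa L-dG\le Ku\sum_z|S_z|+L^{3/4}.$$
Record this $G$, the current value $C_1$ of $C$, and $X=(uS_z)_z$. Put $s_1=\|X\|_1$ and $s_2=\|X\|_2$. If $s_1\le L^{4/5}$, finish. Otherwise define
$$e_{z,a}=2(aX_z)_+,\qquad A_a=\sum_ze_{z,a},\qquad B_a=\rho\theta_a+\sum_z(e_{z,a}-\theta_a)_+,$$
where $\theta_a$ is the $(J+1)$-th largest of $e_{1,a},\dots,e_{d,a}$. Choose the label $a$ minimizing $A_a+B_{-a}$. By symmetry we call it $+$.

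- *Stage 2 (Elimination).* Use the shifted scores and the target
$$y_{z,a}=x_{z,a}-C_1-G,\qquad\gamma=\frac{Ks_1-(\sqrt2\Lambda+\xi)s_2}d .$$
While at least two of the $y_{z,+}$ are below $\gamma$, query a cluster with the smallest $y_{z,+}$.

- *Stage 3 (Confirmation).* Let $z^*$ minimize $y_{z,+}$. Give $(e_{k,-}-\theta_-)_+/\kappa$ queries to each cluster $k$, and all remaining queries to $z^*$.

**Theorem 6.** *Fix $q=1/2<p<1$. As $d\to\infty$,*
$$\big(J-O(d^{-1})\big)\frac{u^2}{d^3}\ \le\ E_{\sf or}-E^*\ \le\ \big(J+\varphi^2+O(d^{-1/3})\big)\frac{u^2}{d^3}.$$
*Algorithm B achieves the right-hand bound.*

**Remark 3.** The ratio of the two constants is at most two. It tends to one as $p\to1/2$, where $\rho\to1$, and as $p\to1$, where $\rho\to\infty$. For $p=0.8$ the constants are $1$ and about $1.025$.

**Proof of the left-hand bound.** Put $\varepsilon=u^2/d$. Take $d>\max\{2J,u\}$ so large that $JD\le\kappa-\varepsilon$, which is possible because $J<\rho$. Fix disjoint sets $\mathcal A_+$ and $\mathcal A_-$ of $J$ clusters each.

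Give each cluster in these sets the *quota* $G_0/(\kappa-\varepsilon)$, and every other cluster the quota $G_0/\kappa$. Choose $G_0$ so that the quotas sum to $L$. Then
$$G_0=\frac{\kappa L}d-\frac{2Ju^2L}{d^3}+O\Big(\frac L{d^4}\Big).$$
We ignore rounding of quotas, which changes the scores by $O_d(1)$.

On each cluster in $\mathcal A_a$, the opponent plays $\mu=au/d$ until the quota is reached. Otherwise it plays $\mu=0$, with one exception. Consider the first time when, for some label $a$, all clusters outside $\mathcal A_{-a}$ have reached their quotas. Fix such an $a$, and let $z^\circ\notin\mathcal A_{-a}$ be the cluster that has just reached its quota. From then on the opponent plays $\mu=a\tanh u$ on $z^\circ$.

Call these steps on $z^\circ$ *late*, and let $\tau$ be their number. The other steps contribute to $C$ a total of
$$C_0\le\frac{2JG_0}{\kappa-\varepsilon}\,I(u/d)=\frac{Ju^2L}{d^3}+O\Big(\frac L{d^4}\Big).$$

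We claim that $V\le C_0+G_0$. If the exception never occurs, then for each $a$ some $z\notin\mathcal A_{-a}$ ends below its quota, and $x_{z,a}\le C_0+G_0$.

Suppose it occurs. Late steps add nothing to $x_{z^\circ,a}$, so $x_{z^\circ,a}=C_0+G_0$. The clusters in $\mathcal A_{-a}$ receive at most $JG_0/(\kappa-\varepsilon)-\tau$ steps in total. One of them, $k$, thus has $T_k\le G_0/(\kappa-\varepsilon)-\tau/J$. Hence
$$x_{k,-a}=C_0+D\tau+(\kappa-\varepsilon)T_k\le C_0+G_0 .$$
This proves the claim, and Lemma 2(a) gives the bound. ∎

**Proof of the right-hand bound.** We follow the three stages.

*Stage 1.* After each level, $G\le\kappa T_z+u|S_z|\le G+O(b)$ for every $z$. Since $T_z$ never decreases, $u|S_z|$ grows by at most $O(b)$ from one level to the next. The stopping test failed at the previous level, so at the last level
$$\kappa L-dG=Ks_1+L^{3/4}+O_d(b).$$
Consequently $T_z\le L/d$ for all $z$, and the stage stays within the budget. The number $R$ of remaining steps and the shifted scores satisfy
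$$\kappa R=(K+1)s_1+O_d(L^{3/4}),\qquad y_{z,a}\ge-e_{z,a}.\tag{5}$$

Also, $C_1\ge\sum_zS_z^2/(2T_z)\ge ds_2^2/(2u^2L)$. Minimizing over $s_2$ gives
$$\begin{aligned}C_1+G+\gamma&\ge\frac{\kappa L}d+\frac{ds_2^2}{2u^2L}-\frac{(\sqrt2\Lambda+\xi)s_2}d-o(L)\\&\ge\frac{\kappa L}d-\frac{(\sqrt2\Lambda+\xi)^2u^2L}{2d^3}-o(L).\end{aligned}$$
By Lemma 2(b), it suffices to show that some label $a$ ends with $y_{z,a}\ge\gamma-o(L)$ for all $z$. Note that $0\le\gamma\le Ks_1/d$. If $s_1\le L^{4/5}$, the goal already holds by (5). Assume $s_1>L^{4/5}$ from now on, so that $R\le(K+2)s_1/\kappa$.

The number $B_a$ is the sum of the $J$ largest $e_{z,a}$ plus $\varphi$ times the next one. By Cauchy–Schwarz, $B_a\le\Lambda\|e_{\cdot,a}\|_2$. Moreover, $\sum_a\|e_{\cdot,a}\|_2^2=4s_2^2$ and $A_++A_-=2s_1$. The choice of label therefore ensures
$$A_++B_-\le s_1+\sqrt2\Lambda s_2,\qquad B_-\le2\Lambda s_2.\tag{6}$$

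*Stage 2.* Let $t$ be its length. At its end put
$$R'=R-t,\qquad \Delta=(\gamma-y_{z^*,+})_+,\qquad Z=\kappa R'-B_-.$$
We claim that
$$Z\ge\xi s_2/2\qquad\text{and}\qquad Z/\rho-2u\sqrt{2\Delta R'}\ge\gamma.\tag{7}$$

First suppose $t<2s_1/\beta$. By (5) and (6), $Z\ge(K-2\kappa/\beta-2\Lambda)s_1$. For $d\ge K$ we have $\gamma\le s_1$ and $\Delta\le3s_1$. So (7) holds once $K$ satisfies
$$(K-2\kappa/\beta-2\Lambda)/\rho-2u\sqrt{6(K+2)/\kappa}\ge1 .$$
This fixes $K$ in terms of $p$.

Now suppose $t\ge2s_1/\beta$. Let $\Omega$ consist of the probability vectors on the pairs $(z,+)$ whose entries are at most $1/2$, and set
$$g(\omega)=f(1/d)+\beta(\|\omega\|_\infty-1/d).$$
For $d\ge2\kappa/\beta$ we have $g(\omega)\le f(\|\omega\|_\infty)$. Indeed, this holds at $\|\omega\|_\infty=1/d$ and at $\|\omega\|_\infty=1/2$, and $f$ is concave.

The minimizer $\omega^*$ in Lemma 3 puts its largest weight on every cluster with the smallest $y_{z,+}$. Otherwise, swapping two weights would contradict its uniqueness. So each block of Stage 2 has $H_k(\omega^*)=f(\|\omega^*\|_\infty)\ge g(\omega^*)$, and Lemma 3 applies.

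At the start of the stage, $\langle\omega,y\rangle\ge-\|\omega\|_\infty A_+$, where $A_+\le2s_1\le\beta t$. At its end, $\min_\Omega\langle\omega,y\rangle$ is the average of the two smallest $y_{z,+}$. This is at most $\gamma-\Delta/2+O(b)$, because two scores were below $\gamma$ before the last block. Thus
$$\gamma-\Delta/2\ge tf(1/d)-A_+/d-O_d(L^{3/4}).$$
Multiply by $d$, use $df(1/d)\ge\kappa-u^2/(2d)$, and substitute (5) and (6). We obtain
$$Z\ge\xi s_2+\frac{d\Delta}2-\frac{u^2R}{2d}-O_d(L^{3/4})\ge\frac{\xi s_2+d\Delta}2 .$$
The last step holds for large $d$ and $L$, because $R/d=O(s_2/\sqrt d)$ and $s_2\ge L^{4/5}/\sqrt d$.

It follows that $\Delta\le2Z/d$ and $s_2\le2Z/\xi$. By (6), $R'=O(Z/\xi)$. Hence
$$\sqrt{\Delta R'}=O(Zd^{-1/3}),\qquad\gamma\le Ks_2/\sqrt d=O(Zd^{-1/6}),$$
which proves (7) for large $d$.

*Stage 3.* By (7), $Z/b\to\infty$. So Stage 2 ended by its own rule, and the budget covers Stage 3. In particular, $y_{z,+}\ge\gamma$ for all $z\ne z^*$. If $y_{z^*,+}$ grows by at least $\Delta$ in Stage 3, the label $+$ meets the goal.

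Suppose it grows by less. Let $\mu^\circ$ equal $\tanh u$ on $z^*$ and $0$ on the other clusters. The Pinsker and Cauchy–Schwarz inequalities give
$$\sum_{\text{Stage 3}}|\mu-\mu^\circ|\le\sqrt{2\Delta R'}.$$
Fix a cluster $k$, and consider
$$x_{k,-}-x_{z^*,+}=\kappa(T_k-T_{z^*})+u(S_k+S_{z^*}).$$
When $\mu=\mu^\circ$ and $k\neq z^*$, a step on $k$ raises this difference by $\kappa$, and a step on $z^*$ raises it by $D$. When $k=z^*$, such a step raises it by $2u\tanh u\ge\kappa>D$. Other steps leave it unchanged. Replacing $\mu^\circ$ by $\mu$ changes each increment by at most $2u|\mu-\mu^\circ|$.

The remaining queries given to $z^*$ number $(Z+\rho\theta_-)/\kappa$. Since $x_{z^*,+}$ does not decrease, (5) and (7) show that finally
$$\begin{aligned}y_{k,-}&\ge-e_{k,-}+(e_{k,-}-\theta_-)_++\theta_-+Z/\rho-2u\sqrt{2\Delta R'}-O_d(b)\\&\ge\gamma-O_d(b).\end{aligned}$$
This holds for every $k$, so the label $-$ meets the goal. ∎

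## V. Numerical Results

The table evaluates the bounds at $p=0.9$ and $q=1/2$. Each entry is the coefficient of $\ln(1/\alpha_c)$ in the number of queries per task as $\alpha_c\to0$. The entries come from the formulas, not from simulation.

| | $d=10$ | $d=100$ |
|---|---|---|
| Guarantee of [3, Thm. 1] | 250 | 2500 |
| Necessary when workers are chosen at once (Proposition 1) | 40.3 | 443.7 |
| Sufficient for Algorithm A (Theorem 4) | 22.2 | 198.1 |
| Oracle, necessary for every capped algorithm (Theorem 4) | 19.6 | 195.8 |

## VI. Conclusions

For fixed known $1/2\le q<p<1$, the oracle benchmark of Kim and Chung bounds the error exponent of every algorithm with a per-task cap. As $d$ grows, the best algorithm misses it by a fraction $\Theta(d^{-2})$. The constant in this gap is determined for $q>1/2$. For $q=1/2$ we have only placed the coefficient of $u^2/d^3$ between $J$ and $J+\varphi^2$, and its exact value remains open. All our results take the target error to zero before $d$ grows.
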